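\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Har}{\mathcal{H}}
\newcommand{\Row}{\mathsf{R}}
\newcommand{\Bot}{\mathsf{B}}
\newcommand{\El}{\mathsf{E}}

\title{Counting Reachable Houses in the House Allocation Problem:\\ The Sharp Second-Order Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the house allocation problem each of $m$ applicants strictly ranks a set of houses, and a matching gives every applicant a different house. A matching is \emph{Pareto optimal} if no other matching is at least as good for every applicant. A house is \emph{reachable} if some Pareto optimal matching uses it. Let $f(m)$ be the largest possible number of reachable houses, where the total number of houses is unrestricted.

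Asinowski, Keszegh and Miltzow proved $f(m)\le\sum_{i=1}^m\lfloor m/i\rfloor=m\ln m+O(m)$, and a construction of Henze, Jaume and Keszegh has about $0.72\,m\ln m$ reachable houses. We improve both bounds and show that, as $m\to\infty$,
\[
f(m)=m\ln m-\Bigl(\frac12+o(1)\Bigr)m(\ln\ln m)^2 .
\]
\end{abstract}

\section{Introduction}

\subsection{Definitions}

We use the terminology of Asinowski, Keszegh and Miltzow~\cite{AKM}. There is a set $A$ of $m$ applicants and a finite set $B$ of at least $m$ houses. Each applicant has a preference list, which is a total order of $B$. The lists form the rows of a matrix $M$, with better houses further to the left. Accordingly, applicants are called \emph{rows} and houses are called \emph{elements}.

A \emph{matching} is an injection $\tau\colon A\to B$. It \emph{selects} the elements of its image. It is a \emph{Pareto optimal matching} (POM) if no other matching is at least as good in every row. An element is \emph{reachable} if some POM selects it, and $E^*$ is the set of reachable elements. We write $f(m)$ for the maximum of $|E^*|$ over all instances with $m$ rows.

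For example, suppose that the first three columns of $M$ are
\[
\begin{pmatrix}1&3&5\\2&3&6\\1&4&7\\2&4&8\end{pmatrix}.
\]
Selecting $3,6,1,2$ from top to bottom gives a POM. By symmetry all eight elements are reachable.

\subsection{Results}

The main theorem of~\cite{AKM} states that
\begin{equation}\label{eq:AKM}
|E^*|\le\sum_{i=1}^m\lfloor m/i\rfloor\le m(\ln m+1).
\end{equation}
The sum is $m\ln m+O(m)$. Our main result lowers this bound by a superlinear amount.

\begin{theorem}\label{thm:upper}
For every $\epsilon>0$ and all sufficiently large $m$, every matrix with $m$ rows satisfies
\[
|E^*|\le m\ln m-\bigl(\tfrac12-\epsilon\bigr)m(\ln\ln m)^2 .
\]
\end{theorem}

Neither of the two constants can be improved.

\begin{theorem}\label{thm:lower}
For every $\epsilon>0$ and all sufficiently large $m$, some matrix with $m$ rows satisfies
\[
|E^*|\ge m\ln m-\bigl(\tfrac12+\epsilon\bigr)m(\ln\ln m)^2 .
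\]
\end{theorem}

For Theorem~\ref{thm:upper} we write $|E^*|$ as a harmonic sum minus a loss, and we let a small random set of POMs evolve like a critical branching process. The loss bounds the number of branchings. If there are few branchings, then many members of the set live for a long time (Section~\ref{sec:networks}). But many old members are unlikely to select a common rare element, and the evolution forces them to do so (Section~\ref{sec:upper}). Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, which can be read independently.

\subsection{Motivation and related work}

Reachable elements were first counted by Henze, Jaume and Keszegh~\cite{HJK}, in order to bound the complexity of a Voronoi diagram from partial point matching. For $m$ a power of two they found matrices with $(m/2)\log_2 4m$ reachable elements. Besides proving~\eqref{eq:AKM}, the authors of~\cite{AKM} showed that $k$ POMs together select at most $\sum_{i\le k}\lfloor m/i\rfloor$ elements, and that this is attained for $m=k!$. Gerbner et al.~\cite{Gerbner} later improved the resulting bound on the number of images of POMs. We know of no published improvement of~\eqref{eq:AKM}. Logarithmic bounds of a similar kind occur for stable matchings with ties~\cite{Lin}.

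The same gap between $\frac12m\log_2m$ and $m\ln m$ appeared in a problem of Brian and Larson on partitions in hypergraphs~\cite{BL}. There the leading term was settled by GPT-5.4 Pro, prompted by Barreto and Price, through recursive substitution into ``Lubell frames''~\cite{frames}. Our construction shares the substitution idea with that work, and its basic step is modelled on the $k!$-row matrices of~\cite{AKM}. What we add for the second-order term is a process that alternately splits and deletes. Its genealogy is a discrete version of Kingman's coalescent~\cite{Kingman}.

The upper bound borrows two ideas from branching processes. Giving particles hidden labels that determine their deaths comes from the lookdown constructions of Donnelly and Kurtz~\cite{DK} and Kurtz and Rodrigues~\cite{KR}. Following one immortal particle is the spine method, see Lyons, Pemantle and Peres~\cite{LPP}. We prove the versions that we need.

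\subsection{Preliminaries}

A matching is a \emph{$1$-POM} if, in every row, all elements to the left of the selected position are selected by other rows. The following is part of Lemma~7 of~\cite{AKM}.

\begin{observation}\label{obs:pom}
Every POM is a $1$-POM, and every $1$-POM has the same image as some POM.
\end{observation}

We write $\Har_n=\sum_{i\le n}1/i$ and $X+x=X\cup\{x\}$. We use three standard facts from probability.

\begin{itemize}
\item Let $U\subseteq S$, and order $S$ uniformly at random. The order induced on $U$ is independent of the positions of the points of $S\setminus U$. The $n$th point of $U$ has expected position $n(|S|+1)/(|U|+1)$.
\item A sum of $n$ independent variables with values in $[0,z]$ is at least $u$ below its mean with probability at most $\exp(-2u^2/(nz^2))$~\cite{Hoeffding}.
\item The membership indicators of a uniformly random subset of given size are negatively associated~\cite{JP}. In particular $\E\prod_i F_i\le\prod_i\E F_i$ whenever the $F_i$ are nonnegative nonincreasing functions of disjoint groups of these indicators.
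\end{itemize}

\section{Lifetimes in branching networks}\label{sec:networks}

A \emph{network} has finitely many nodes. Each node $\sigma$ has a finite set $X(\sigma)$ of points, called its \emph{population}, and nonnegative source and sink values. There are finitely many connections, of two kinds.

\begin{itemize}
\item An \emph{arc} of weight $c$ carries flow $c$ from one node to another.
\item A \emph{square} of weight $c$ is a quadruple $(\sigma_0,\sigma_x,\sigma_y,\sigma_{xy})$ of nodes with populations $X$, $X+x$, $X+y$, $X+x+y$, where $x,y\notin X$ are distinct. It takes flow $c$ out of each of $\sigma_x,\sigma_y$ and brings flow $c$ into each of $\sigma_0,\sigma_{xy}$.
\end{itemize}

At each node, source value plus inflow must equal sink value plus outflow. This number is the \emph{throughput} $w(\sigma)$. The source values sum to $1$. Some nodes are \emph{checkpoints}. We require that no directed cycle contains a checkpoint, where a square leads from each of $\sigma_x,\sigma_y$ to each of $\sigma_0,\sigma_{xy}$.

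We next define a random walk in which points carry labels. Put
\[
q_0=1,\qquad p_h=q_h^2/2,\qquad q_{h+1}=q_h-p_h\qquad(h\ge0).
\]
From $1/q_{h+1}=1/q_h+1/(2-q_h)$ we get $q_h\le2/(h+2)$ and $q_h\sim2/h$. So $p$ is a probability distribution with tails $q_h$; it is the law of the height of a critical binary branching tree. A \emph{fresh} label is an independent sample from $p$. Let $\kappa(h,h')$ be $1$, $\frac12$ or $0$ according as $h>h'$, $h=h'$ or $h<h'$. Then
\begin{equation}\label{eq:kappa}
\sum_{h'}p_{h'}\kappa(h,h')=1-q_h+p_h/2=(1-q_h/2)^2=p_{h+1}/p_h .
\end{equation}

A \emph{state} is a node together with a labelling of its population. The \emph{walk} starts at a node chosen according to the source values, with fresh labels. At each node it stops, or takes an outgoing arc or square, with probabilities proportional to the sink value and the weights.

\begin{itemize}
\item Along an arc, points that stay keep their labels and new points get fresh labels.
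\item If a square is taken from $\sigma_x$ and $x$ has label $0$, the walk goes to $\sigma_0$. If $x$ has label $h+1$, the walk goes to $\sigma_{xy}$ and the label of $x$ becomes $h$. In this case $y$ is a \emph{child} of $x$, and it gets label $h'$ with probability $p_hp_{h'}\kappa(h,h')/p_{h+1}$. Other labels do not change. The rule at $\sigma_y$ is symmetric.
\end{itemize}

\begin{lemma}\label{lem:visits}
The expected number of visits to a state $(\sigma,h)$ is at most $\nu(\sigma,h)=w(\sigma)\prod_{x\in X(\sigma)}p_{h(x)}$. Equality holds if the walk can get from this state to a checkpoint.
\end{lemma}

\begin{proof}
Let $\alpha$ be the initial distribution and $\Pi$ the substochastic transition matrix. We claim that $\nu=\alpha+\nu\Pi$. Under $\nu$, an arc of weight $c$ delivers mass $c$ with independent labels of law $p$. A square of weight $c$ delivers mass $2cp_0=c$ to $\sigma_0$. To $\sigma_{xy}$ it delivers mass
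\[
cp_hp_{h'}\bigl(\kappa(h,h')+\kappa(h',h)\bigr)=cp_hp_{h'}
\]
with labels $h,h'$ on $x,y$. In both cases the other labels are independent with law $p$. The claim now follows from conservation of flow.

Iterating gives $\nu=\sum_{i<n}\alpha\Pi^i+\nu\Pi^n$, which proves the inequality. Since $\nu$ is finite, $\nu\Pi^n$ tends to $0$ at every transient state, by dominated convergence. A checkpoint is never visited twice, so every state that leads to one is transient.
\end{proof}

A \emph{life} $\pi$ consists of a point and a maximal interval of steps during which it is in the population. Let $|\pi|$ be the number of checkpoints visited during $\pi$. Define
\[
P=\sum_{\sigma\text{ checkpoint}}w(\sigma)|X(\sigma)|,\qquad Q=\E\sum_\pi|\pi|^2 .
\]
Let $V$ be twice the total weight of the squares, and let
\[
I=\sum_\sigma\operatorname{source}(\sigma)\,|X(\sigma)|+\sum_{\text{arcs }\sigma\to\sigma'}\operatorname{weight}(\sigma\to\sigma')\,|X(\sigma')\setminus X(\sigma)| .
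\]

\begin{lemma}\label{lem:life}
For every $\epsilon>0$ there is $H_0$ such that every network and every integer $H\ge H_0$ satisfy
\[
Q\,(V+IH\ln^2H)\ge(4-\epsilon)P^2\ln H .
\]
\end{lemma}

For the proof we need a concentration estimate. For labels $\eta_1,\dots,\eta_H$ put
\[
\Phi(\eta_1,\dots,\eta_H)=\sum_{i=1}^H\sum_{h\ge0}p_h\prod_{l=1}^i\kappa(h+l-1,\eta_l).
\]

\begin{lemma}\label{lem:conc}
Fix $\delta>0$. If $H$ is large and $\eta_1,\dots,\eta_H$ are fresh labels, then $\Pr(\Phi<(2-\delta)\ln H)\le\ln^{-2}H$.
\end{lemma}

\begin{proof}
Let $\gamma=\delta/4$ and $D=\ln^4H$, and for $i\le H$ put
\[
\Phi_i=\sum_{h\ge\gamma i}p_h\prod_{i/D<l\le i}\kappa(h+l-1,\eta_l).
\]
Except with probability $\sum_{l\le H}2/(\gamma Dl)=O(\ln^{-3}H)$, we have $\eta_l<\gamma Dl$ for all $l$. Then $\kappa(h+l-1,\eta_l)=1$ whenever $l\le i/D$ and $h\ge\gamma i$, so $\Phi\ge\sum_i\Phi_i$.

By~\eqref{eq:kappa}, $\E\Phi_i\ge\sum_{h\ge\gamma i}p_{h+i}=q_{i+\lceil\gamma i\rceil}$. Hence $\sum_i\E\Phi_i\ge(2-2\gamma)\ln H$ for large $H$. Also $0\le\Phi_i\le2/(\gamma i)$.

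Let $Z_u$ be the sum of the $\Phi_i$ with $D^u\le i<D^{u+1}$. There are $O(\ln H/\ln D)$ such sums, and each is $O(\ln D)$. The sum $Z_u$ depends only on the $\eta_l$ with $D^{u-1}<l<D^{u+1}$. So the $Z_u$ with $u$ even are independent, and so are those with $u$ odd. By Hoeffding's inequality, each of the two totals falls $\gamma\ln H$ below its mean with probability $\exp(-\Omega(\ln H/\ln D))=o(\ln^{-2}H)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:life}]
Put $\delta=\epsilon/3$, where we may take $\epsilon<1$. All $o(1)$ terms refer to $H\to\infty$ and do not depend on the network. We may assume that
\begin{equation}\label{eq:assume}
Q\,(V+IH\ln^2H)\le4P^2\ln H .
\end{equation}
Let $g_\pi$ be the minimum of $2H$ and the label with which the life $\pi$ begins. We will apply the Cauchy--Schwarz inequality to $\E\sum_\pi|\pi|g_\pi$.

By Lemma~\ref{lem:visits}, the expected number of children with label at least $i$ born at a square of weight $c$ is at most $2c\sum_{h,h'\ge i}p_hp_{h'}\kappa(h,h')=cq_i^2$. All other lives begin with a fresh label, and their expected number is at most $I$. Therefore
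\begin{equation}\label{eq:gsquare}
\E\sum_\pi g_\pi^2\le\sum_{i=1}^{2H}(2i-1)\Bigl(\frac V2q_i^2+Iq_i\Bigr)\le(4+o(1))(V+IH)\ln H .
\end{equation}

If $x$ has label $h(x)$ and has had $\chi(x)$ children in its present life, then this life began with label $h(x)+\chi(x)$. Write $\sum^*$ for the sum over all visited checkpoints and all points $x$ of their populations. Then
\begin{equation}\label{eq:split}
\E\sum_\pi|\pi|g_\pi\ge\E\sum\nolimits^*\min(h(x),H)+\E\sum\nolimits^*\min(\chi(x),H).
\end{equation}
By Lemma~\ref{lem:visits} the first term is $P\sum_{i=1}^Hq_i=(2+o(1))P\ln H$.

For the second term we introduce the \emph{marked walk}. In its states one point of the population is marked and has no label. It moves like the ordinary walk, with two exceptions. It stops if an arc drops the marked point. If it takes a square from $\sigma_x$ and $x$ is marked, then it always goes to $\sigma_{xy}$ and gives $y$ a fresh label; such a step is an \emph{event}.

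The marked walk starts at $\sigma$ with mark $x$ with mass equal to the source value of $\sigma$ plus the total weight of the arcs into $\sigma$ along which $x$ is new. The initial labels are fresh. The total mass is $I$, and $\widehat\E$ denotes integration with respect to the resulting measure on trajectories.

Lemma~\ref{lem:visits} holds for the marked walk, with the factor of the marked point omitted from $\nu$. The proof is the same: new marked points are supplied by the initial mass, and a square of weight $c$ delivers mass $c$ to $\sigma_{xy}$ with mark $x$ and mass $c$ with mark $y$. In particular $\widehat\E(\text{number of events})\le V$.

Consider a sequence of consecutive steps of the marked walk that ends at a checkpoint. Suppose that it contains $i$ events, whose children receive the labels $\eta_1,\dots,\eta_i$, the most recent first. Give the marked point the initial label $h+i$, so that its final label is $h$. This yields a sequence of steps of the ordinary walk. Every sequence of the ordinary walk that ends at a checkpoint, together with a point present throughout, arises exactly once in this way.

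In either walk, the expected number of occurrences of such a sequence is $\nu$ of its first state times its transition probabilities. So the number for the ordinary walk is that for the marked walk multiplied by
\begin{equation}\label{eq:factor}
p_{h+i}\prod_{l=1}^i\frac{p_{h+l-1}\,\kappa(h+l-1,\eta_l)}{p_{h+l}}=p_h\prod_{l=1}^i\kappa(h+l-1,\eta_l).
\end{equation}

The events cut the marked walk into \emph{stretches} $0,1,2,\dots$, where stretch $i$ follows the $i$th event. Let $\ell_i$ be the number of checkpoints visited in stretch $i$. For $i\ge H$, let $\Phi^{(i)}$ be $\Phi$ evaluated at the labels given in the events $i,i-1,\dots,i-H+1$. We sum~\eqref{eq:factor} over $h$ for three kinds of sequences: those with no steps, those that start at a checkpoint and contain no event, and those that start with an event and contain at most $H$ events. This gives
\[
\widehat\E\sum_i\ell_i=P,\qquad
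\widehat\E\sum_i\ell_i^2\le Q,\qquad
\E\sum\nolimits^*\min(\chi(x),H)\ge\widehat\E\sum_{i\ge H}\ell_i\Phi^{(i)} .
\]

Call stretch $i$ \emph{bad} if $i<H$ or $\Phi^{(i)}<(2-\delta)\ln H$. We may read the labels given in the events from an infinite sequence of fresh labels. Whether event $i-H+1$ takes place is independent of the terms $i-H+1,\dots,i$ of this sequence. Hence Lemma~\ref{lem:conc} gives $\widehat\E(\text{number of bad stretches})\le IH+V\ln^{-2}H$. By Cauchy--Schwarz and~\eqref{eq:assume},
\[
\widehat\E\sum_{i\text{ bad}}\ell_i\le\sqrt{Q\,(IH+V\ln^{-2}H)}\le\frac{2P}{\sqrt{\ln H}} .
\]
So the second term in~\eqref{eq:split} is at least $(2-\delta-o(1))P\ln H$. With~\eqref{eq:gsquare} we obtain
\[
\bigl((4-\delta-o(1))P\ln H\bigr)^2\le\Bigl(\E\sum_\pi|\pi|g_\pi\Bigr)^2\le(4+o(1))\,Q\,(V+IH)\ln H .
\]
Since $(4-\delta)^2/4>4-\epsilon$, the lemma follows.
\end{proof}

\section{Counting reachable elements}\label{sec:upper}

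In this section we prove Theorem~\ref{thm:upper}. Fix a matrix with $m$ rows and put $L=\ln m$.

\subsection{The loss of a matrix}

Let $\Omega$ be a list of POMs. Its entries are called \emph{points}, and repeated entries count as different points. For an element $b$, let $S_b\subseteq\Omega$ be the set of points that select $b$. We choose the list by means of a harmonic potential, as in proportional approval voting.

\begin{lemma}\label{lem:list}
There is a list $\Omega$ of length $K$, where $m\le K=O(m\ln^2m)$, such that $S_b\ne\varnothing$ for all $b\in E^*$ and the following holds. For every point $x$ and every integer $j\ge1$, at most $j$ elements $b$ satisfy $x\in S_b$ and $|S_b|\le j$.
\end{lemma}

\begin{proof}
Start with the empty list. As long as some POM $\tau$ satisfies $\sum_{b\in\tau(A)}1/(|S_b|+1)\ge1$, append it. Each step raises $\sum_{b\in E^*}\Har_{|S_b|}$ by at least $1$. By~\eqref{eq:AKM}, after $K$ steps we have $K\le m(\ln m+1)\Har_K$. So the process ends with $K=O(m\ln^2m)$.

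At the end, the sum is less than $1$ for every POM. This gives both properties of the sets $S_b$. Taking $j=K$ gives $m\le K$.
\end{proof}

Fix such a list. For each row $r$, order the points as $x_{r,1},\dots,x_{r,K}$ so that the positions they select in row $r$ move weakly to the left. Put $U_{r,j}=\{x_{r,1},\dots,x_{r,j}\}$. The \emph{element of the pair} $(r,j)$ is the element $b$ that $x_{r,j}$ selects in row $r$, and we write $a(r,j)=|S_b|$. Observation~\ref{obs:pom} gives $U_{r,j}\subseteq S_b$. So the \emph{loss}
\[
\lambda(r,j)=\frac1j-\frac1{a(r,j)}
\]
is nonnegative. For each $b$ and each $x\in S_b$, exactly one pair has element $b$ and $x_{r,j}=x$. Hence
\begin{equation}\label{eq:loss}
|E^*|=\sum_{r,j}\frac1{a(r,j)}=m(\Har_K-\Lambda),\qquad\text{where }\Lambda=\frac1m\sum_{r,j}\lambda(r,j).
\end{equation}
As $\Har_K=L+O(\ln L)$, we have to show that $\Lambda\ge(\frac12-o(1))\ln^2L$. From now on we therefore assume that $\Lambda\le\ln^2L$.

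For $\vartheta\in[0,1)$ put $j_t=\lfloor e^{t+\vartheta}\rfloor$, and say that $j$ has \emph{level} $t$ if $j_{t-1}<j\le j_t$. A pair $(r,j)$ is \emph{regular} if $j$ and $a=a(r,j)$ have the same level. For uniformly random $\vartheta$, it is irregular with probability $\min(1,\ln(a/j))\le2(1-j/a)$. So we can fix $\vartheta$ such that
\begin{equation}\label{eq:irregular}
\sum_{(r,j)\text{ irregular}}\frac1j\le2m\Lambda .
\end{equation}

Fix $0<\epsilon<1/10$. Let $s$ be an integer with $L^\epsilon\le s\le L-2$, and put $T=\lfloor\epsilon s\rfloor$. Note that $j_{s+1}\le m\le K$. The \emph{window} of $s$ consists of the pairs with $j_{s-T}<j\le j_s$. Let $m\Lambda_s$ be their total loss.

\begin{lemma}\label{lem:window}
Under these assumptions, if $m$ is large in terms of $\epsilon$, then
\[
\Lambda_s\ge(1-8\epsilon)\frac{T\ln s}{s}.
\]
\end{lemma}

We prove this in the next two subsections. Implicit constants may depend on $\epsilon$. In particular $\ln L=O(\ln s)$ and $\Lambda=O(\ln^2s)$.

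\subsection{The network of a window}

Put $N=\lfloor s^{1-\epsilon}\rfloor$ and $N'=\lfloor(1+\epsilon)N\rfloor$. These numbers are much smaller than $j_{s-T}$, which is exponential in $s$. Let
\[
d_j(n)=\frac{n!\,(j-1-n)!}{j!}=\frac1{j\binom{j-1}n}.
\]
This is the probability that, in a random order of a $j$-set, the predecessors of a given point form a given $n$-set. We have
\begin{equation}\label{eq:pascal}
d_{j-1}(n-1)=d_j(n-1)+d_j(n),\qquad n\,d_a(n-1)=(a-n)\,d_a(n)=\tbinom an^{-1}.
\end{equation}
We build the network in three steps and normalize it at the end.

\paragraph{Nodes and basic arcs.} Each of the following nodes has population $X$.
\begin{itemize}
\item \emph{Row nodes} $\Row(r,j,X)$, where $j_{s-T}\le j\le j_s$, $X\subseteq U_{r,j}$ and $N<|X|\le N'$. The throughput will be $d_j(|X|-1)$. This is also the source value if $j=j_s$, and the sink value if $j=j_{s-T}$. There are no other sources or sinks.
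\item \emph{Bottom nodes} $\Bot(r,j,X)$, where $(r,j)$ is in the window, $X\subseteq U_{r,j-1}$ and $|X|=N$.
\item \emph{Element nodes} $\El(b,X)$, where $j_{s-T}<|S_b|\le j_s$, $X\subseteq S_b$ and $N\le|X|\le N'$.
\end{itemize}

When a pair $(r,j)$ is under discussion, we write $b$ for its element, $x=x_{r,j}$, $U=U_{r,j-1}$, $a=a(r,j)$ and $\lambda=\lambda(r,j)$. For each pair in the window and each $X\subseteq U$ we add the following arcs.
\begin{itemize}
\item If $N<|X|\le N'$, an arc $\Row(r,j,X)\to\Row(r,j-1,X)$ of weight $d_j(|X|-1)$.
\item If $N\le|X|<N'$, a \emph{deletion arc} of weight $d_j(|X|)$ from $\Row(r,j,X+x)$. It goes to $\Row(r,j-1,X)$ if $|X|>N$, and to $\Bot(r,j,X)$ if $|X|=N$.
\end{itemize}
For each element node $\El(b,Z)$ with $|Z|<N'$ and each $x\in S_b\setminus Z$ we add an \emph{insertion arc} to $\El(b,Z+x)$ of weight $d_{|S_b|}(|Z|)$. It \emph{belongs} to the unique pair with element $b$ and $x_{r,j}=x$. If this pair is regular, then it lies in the window.

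\paragraph{Transfers.} By~\eqref{eq:pascal}, flow is conserved except in the following classes of nodes, over each of which the imbalance is spread uniformly. The bottom nodes of $(r,j)$ have total surplus $1/j$. The \emph{top nodes} of $(r,j)$, meaning the $\Row(r,j-1,X)$ with $|X|=N'$, have total deficit $1/j$. The nodes of an element $b$ have total surplus $1$ at size $N'$ and total deficit $1$ at size $N$.

We correct this with four kinds of transfers.
\begin{enumerate}
\item[(a)] For each regular pair in the window, move $1/a$ from its bottom nodes to the nodes of $b$ of size $N$.
\item[(b)] For each such pair, move $1/a$ from the nodes of $b$ of size $N'$ to its top nodes.
\item[(c)] For each pair in the window, move the remaining surplus of its bottom nodes to its top nodes. This is $\lambda$ if the pair is regular and $1/j$ otherwise.
\item[(d)] For each $b$, move the remaining surplus from size $N'$ to size $N$. It is nonnegative because $b$ is the element of only $|S_b|$ pairs.
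\end{enumerate}
Each transfer goes from the $n$-subsets of a set $S$ to the $n'$-subsets of a set $S'$. We divide it among arcs according to the joint law of the first $n$ points of $S$ and the first $n'$ points of $S'$ in a random order of $\Omega$. Both marginals are uniform, so flow is now conserved everywhere.

\paragraph{Ladders.} Take a regular pair in the window, a set $X\subseteq U$, and a possibly empty set $Y=\{y_1,\dots,y_k\}\subseteq S_b\setminus U_{r,j}$, listed in some fixed order. Suppose that $|X|\ge N$ and $|X|+k<N'$, and put $c=d_a(|X|+k)$.

Subtract $c$ from the pair's deletion arc $X+x\to X$ and from its insertion arc $X\cup Y\to(X\cup Y)+x$. In their place add a \emph{ladder}. It has new nodes $\rho_i,\rho_i^+$ for $0\le i\le k$, where
\[
X(\rho_i)=X\cup\{y_1,\dots,y_i\},\qquad X(\rho_i^+)=X(\rho_i)+x,
\]
and squares $(\rho_{i-1},\rho_{i-1}^+,\rho_i,\rho_i^+)$ of weight $c$ for $1\le i\le k$. It is attached by four arcs of weight $c$, none of which changes the population:
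\[
\begin{array}{ll}
\text{tail of the deletion arc}\to\rho_0^+,&\quad\rho_0\to\text{head of the deletion arc},\\
\text{tail of the insertion arc}\to\rho_k,&\quad\rho_k^+\to\text{head of the insertion arc}.
\end{array}
\]
Every ladder node has inflow and outflow $c$, and the old throughputs are unchanged.

We do this for all choices of the pair, $X$ and $Y$. An insertion arc is used by at most one ladder, which takes its whole weight. The deletion arcs keep nonnegative weights, because the interpretation of $d$ by random orders gives
\[
\sum_{Y\subseteq S_b\setminus U_{r,j}}d_a(|X|+|Y|)=d_j(|X|).
\]

Finally, discard the arcs of weight zero and divide all values by $mW$, where
\[
W=\sum_{n=N+1}^{N'}\frac1n,\qquad\frac{N'-N}{N'}\le W\le\frac{N'-N}N .
\]
For fixed $r$ and $j$ the row nodes now have total throughput $1/m$. In particular the source values sum to $1$.

The checkpoints are the row nodes with $j=j_t$ for some $s-T<t\le s$. Those with a given $t$ form \emph{layer} $t$. Give row, bottom and ladder nodes the level of their $j$, and give element nodes the level of $|S_b|$. The arcs entering a row node with $j=j_t$ all come from level $t+1$. All other arcs and squares preserve the level. So no directed cycle contains a checkpoint, and the walk visits each layer at most once. By Lemma~\ref{lem:visits} it visits each layer exactly once, at a node whose row is uniformly distributed.

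\begin{lemma}\label{lem:PVI}
This network satisfies $P\ge TN$, $V\le2N'^2\Lambda_s$ and $I=O(N\ln^2s)$.
\end{lemma}

\begin{proof}
The bound on $P$ holds because there are $T$ layers. Below we use the weights before normalization.

The squares of a regular pair have total weight at most
\[
\sum_{\substack{Z\subseteq S_b\setminus\{x\}\\N\le|Z|<N'}}d_a(|Z|)\,|Z\setminus U|=\sum_{n=N}^{N'-1}\frac na\cdot\frac{a-j}{a-1}\le(N'-N)N'\lambda .
\]
Here we used that $a=j$ or $a-1\ge j$. Summing and dividing by $mW$ gives the bound on $V$.

Only insertion arcs and transfers add points along arcs. The insertion arcs of an irregular pair have total weight at most $N'/a\le N'/j$. For a regular pair, the remaining insertion arcs are those with $|Z\cap U|<N$. Let $\xi$ be the position of the $N$th point of $U$ in a random order of $S_b\setminus\{x\}$. The weight of these arcs is at most
\[
\frac1a\sum_{n\ge N}\Pr(\xi>n)=\frac1a\Bigl(\frac{Na}j-N\Bigr)=N\lambda .
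\]

A transfer of type (a) or (b) adds on average at most $N'(a-j+1)/a$ points. So it contributes at most $N'(\lambda+j^{-2})$. Type (c) contributes at most $N'\lambda$ for a regular pair and $N'/j$ for an irregular one. Type (d) contributes nothing.

By~\eqref{eq:irregular} the total is $O(Nm(1+\Lambda))$. We divide by $mW=\Omega(m)$ and add at most $N'$ for the sources.
\end{proof}

\subsection{Points cannot be too old}

\begin{lemma}\label{lem:Q}
For large $m$ the network satisfies $Q\le2(1+3\epsilon)sT$.
\end{lemma}

\begin{proof}
A \emph{draw} is a uniformly random choice of one point from a set determined by the past. We first generate the walk in such a way that every point is drawn before it first enters the population. Recall that the choice of the next arc does not depend on the labels. The draws within one step are made without replacement.

\begin{itemize}
\item At the start, choose $r$ and the size of the population, and draw the population from $U_{r,j_s}$.

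\item At $\El(b,Z)$ with $|Z|<N'$, draw $x$ from $S_b\setminus Z$. Take the insertion arc for $x$, or enter the ladder that replaced it. All populations of that ladder are contained in $Z+x$.

\item At $\Row(r,j,X+x)$ for a regular pair in the window, the ladder for $Y$ has probability $d_a(|X|+|Y|)/d_j(|X|)$. In a random order of $S_b$, the order induced on $U_{r,j}$ is independent of the positions of the other points. So this ratio is the probability that $Y$ is the set of points outside $U_{r,j}$ that precede the $(|X|+1)$st point of $U_{r,j}$. Draw $N'$ points from $S_b$. If at least $|X|+1$ of them lie in $U_{r,j}$, they determine a set $Y$ with $|X|+|Y|<N'$, and we enter its ladder. Otherwise we take the deletion arc.

\item At a bottom node, or an element node of size $N'$, first choose the transfer. Let $Z$ be the present population. For (b) and (c), keep $Z\cap U$ and draw the missing points from $U\setminus Z$. For (a), draw $N$ points from $S_b$ and replace those in $U$ by equally many random points of $Z$; this has the right law by the same independence. Type (d) adds no point.
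\end{itemize}

No other step needs a draw, and no step needs more than $N'$ draws. Every draw made before the walk arrives at layer $t$ is from a set of size at least $j_t-N'\ge j_t/2$.

Before normalization, the nodes at which we draw have throughput at most $N'/j$ per pair and $N'$ per element. Since $|E^*|\le m\Har_K$, Lemma~\ref{lem:visits} bounds the expected number of draws by $O(N^2L)=O(L^3)$. So, except with probability $O(L^{-3})$, there are at most $L^6$ draws.

Fix a layer $t$, and let $\mathcal F$ be the family of the sets $S_b$ of size at most $j_{t+1}$. Suppose that the walk visits layer $t$ in row $r$. If some regular pair $(r,j)$ has $j$ of level $t+1$, then the population is contained in $U_{r,j}$ and hence in a member of $\mathcal F$. Let $\beta_t$ be the fraction of rows without such a pair. As $\sum_{j_t<j\le j_{t+1}}1/j\ge\frac12$, inequality~\eqref{eq:irregular} gives $\sum_t\beta_t\le4\Lambda$.

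The \emph{age} of a point at layer $t$ is the number of checkpoints visited so far in its life, including the present one. A point of age $g$ was present at layer $t+g-1$. So it was drawn from a set of size at least $j_{t+g-1}/2$.

Fix $n\le N'$, indices $i_1<\dots<i_n\le L^6$, and numbers $g_1,\dots,g_n\in\{1,\dots,T\}$ with sum at least $(1+2\epsilon)s$. Consider the event that, for each $l$, draw $i_l$ is made from a set of size at least $j_{t+g_l-1}/2$, and that the $n$ outcomes lie in a common member of $\mathcal F$. By Lemma~\ref{lem:list}, the outcome of draw $i_1$ leaves at most $j_{t+1}$ candidates for this member. So the event has probability at most
\[
j_{t+1}\prod_{l=2}^n\frac{2j_{t+1}}{j_{t+g_l-1}}\le e^{s+2}\prod_{l=2}^ne^{3-g_l}\le e^{-\epsilon s+3N'+2},
\]
where we used $g_1\le\epsilon s$. There are only $e^{O(N\ln s)}=e^{o(s)}$ such events.

It follows that the sum of the ages at layer $t$ is below $(1+2\epsilon)s$, except with probability $\beta_t+O(L^{-3})+e^{-\epsilon s/2}$. The sum never exceeds $N'T$. Finally, $|\pi|^2\le2(1+2+\dots+|\pi|)$, so $Q$ is at most twice the expected sum of the ages over all layers. Thus
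\[
Q\le2(1+2\epsilon)sT+O\bigl(NT(1+\Lambda)\bigr)\le2(1+3\epsilon)sT.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Take $H=\lfloor s^{1-2\epsilon}\rfloor$. Then $IH\ln^2H=o(N^2)$. Lemmas~\ref{lem:life}, \ref{lem:PVI} and~\ref{lem:Q} give
\[
2(1+3\epsilon)sT\cdot\bigl(2(1+\epsilon)^2\Lambda_s+o(1)\bigr)N^2\ge(4-\epsilon)T^2N^2\ln H .
\]
The lemma follows, since $T\ln s/s\to\infty$ and
\[
\frac{(1-\epsilon/4)(1-2\epsilon)}{(1+3\epsilon)(1+\epsilon)^2}>1-8\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $s_0=\lfloor L\rfloor-2$, and put $s_{i+1}=s_i-\lfloor\epsilon s_i\rfloor$ as long as $s_i\ge L^\epsilon$. The windows of the numbers $s_i\ge L^\epsilon$ are disjoint, and $s_{i+1}\ge(1-\epsilon)s_i$. Lemma~\ref{lem:window} gives
\[
\Lambda\ge\sum_i\Lambda_{s_i}\ge(1-9\epsilon)\int_{L^\epsilon}^{s_0}\frac{\ln u}u\,du=(1-9\epsilon)\bigl(1-\epsilon^2-o(1)\bigr)\frac{\ln^2L}2 .
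\]
As $\epsilon$ can be arbitrarily small, the theorem follows from~\eqref{eq:loss}.
\end{proof}

\section{Matrices with many reachable elements}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Fix $\epsilon>0$, let $k$ be large, and put
\[
G=\lceil k(\ln k)^{1/4}\rceil,\qquad R=k2^G,\qquad\ell=\lfloor(4+\epsilon)k\ln k\rfloor .
\]
Take a forest of $k$ complete binary trees of height $G$. It has $R$ leaves.

The construction imitates the following random process on sets of vertices. Start with the set $F_0$ of roots. In phase $g=1,\dots,G$, replace $F_{g-1}$ by its $2k$ children. Then delete uniformly random members, one at a time, until a $k$-set $F_g$ remains. In a final phase, delete random members of $F_G$ until one leaf remains. If $d$ is the size of the set before a deletion, then the sum of $1/d$ over all deletions is
\begin{equation}\label{eq:Gamma}
\Gamma=G(\Har_{2k}-\Har_k)+\Har_k-1\ge\ln R-\frac G{4k}-1 .
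\end{equation}
Here $\Har_{2k}-\Har_k\ge\ln2-1/(4k)$ follows from the trapezoid rule for the convex function $1/u$.

A $k$-set of vertices of equal depth is \emph{light} if the paths from its members to their roots together have at most $\ell$ edges.

\begin{lemma}\label{lem:light}
For every $g\le G$ there are at most $2^{(1+o(1))\ell}$ light sets of depth $g$. For large $k$, the set $F_g$ is light with probability at least $1-k^{-10}$.
\end{lemma}

\begin{proof}
To describe the union of the paths, we name its roots and scan its vertices of depth less than $g$ in breadth-first order. For each we record whether the left child, the right child or both are present. This word has length at most $\ell$, and ``both'' occurs fewer than $k$ times. After padding the word to length $\ell$, we get at most $2^{k+\ell}(e\ell/k)^k=2^{(1+o(1))\ell}$ descriptions.

For the second statement, let $n_i$ be the number of ancestors of $F_g$ at depth $g-i$. Then $n_0=k$, and the paths have $\sum_{i<g}n_i$ edges. Number the members of each of $F_0,\dots,F_g$ at random. The phases are then described by independent uniform injections $\{1,\dots,k\}\to\{1,\dots,k\}\times\{0,1\}$, which give the parent and the side of each survivor.

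Expose these injections backwards. Given those exposed so far and $n_i=n$, we have $n_{i+1}=n-C$, where $C$ is the number of sibling pairs in a uniform $n$-subset of $2k$ children. Thus $\E C\ge n(n-1)/(4k)$. Put $\theta=(\ln k)^{2/3}$. Negative association and the inequality $1-e^{-u}\ge u/(1+u)$ give
\begin{align*}
\E(1-C/n)^\theta\le\E e^{-\theta C/n}&\le\exp\bigl(-(1-e^{-\theta/n})\,\E C\bigr)\\
&\le\exp\Bigl(-\frac\theta{4k}\cdot\frac{n(n-1)}{n+\theta}\Bigr)\le\exp\Bigl(-\frac\theta{4k}(n-1-\theta)\Bigr).
\end{align*}
So $n_i^\theta\exp\bigl(\frac\theta{4k}\sum_{l<i}(n_l-1-\theta)\bigr)$ is a supermartingale starting at $k^\theta$. Since $n_g\ge1$, Markov's inequality yields
\[
\Pr\Bigl(\sum_{i<g}n_i\ge4k\ln k+(1+\theta)G+4k\theta\Bigr)\le e^{-\theta^2}\le k^{-10}.
\]
It remains to note that $(1+\theta)G+4k\theta=o(k\ln k)$.
\end{proof}

\begin{lemma}\label{lem:recursion}
If $k$ is large and $\log_2m\ge(4+2\epsilon)k\ln k$, then there is an integer $m'$ with $(1-k^{-3})m\le Rm'\le m$ and
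\[
f(m)\ge Rf(m')+Rm'\Gamma .
\]
\end{lemma}

\begin{proof}
We build $m$ preference lists from left to right. At first every row is \emph{active} and holds the set $F_0$. The active rows go through the phases of the process together, but their deletions are coordinated.

Consider a deletion step at which the sets have size $d$. Divide the active rows that hold a set $F$ into \emph{groups} of $d$ rows. The fewer than $d$ rows left over become inactive. For each group, create a new element and append it to the lists of all $d$ rows. These rows then delete the $d$ different members of $F$, one each. At the end of each phase $g\le G$, the rows whose set is not light also become inactive. When a row becomes inactive, we append a new \emph{private} element to its list.

By induction over the steps, the number of active rows holding $F$ is at most $m$ times the probability that the random process holds $F$ at that moment. So at most $Gk^{-10}m$ rows become inactive because their set is not light.

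At every deletion step, each set held by an active row is a subset of a light set or of the children of a light set. Hence the total number of rows left over is at most
\[
k(G+1)\cdot2k\cdot4^k\cdot2^{(1+o(1))\ell}=2^{(4+\epsilon+o(1))k\ln k}.
\]
Altogether at most $k^{-3}m$ rows become inactive.

The numbers of active rows holding the various sets obey a recursion that is invariant under the automorphisms of the forest. So in the end every leaf is held by the same number $m'$ of active rows. For each leaf, append to its $m'$ rows a copy of a matrix with $f(m')$ reachable elements, using new elements for each copy. Complete all lists arbitrarily.

Each row of a group of size $d$ accounts for $1/d$ of the group's element. So there are at least $Rm'\Gamma$ group elements. We show that they are reachable, and that the reachable elements of the copies stay reachable.

Fix a leaf $z$ and a POM $\tau$ of its copy. A set \emph{covers} $z$ if it contains $z$ or an ancestor of $z$. Define a matching as follows.
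\begin{itemize}
\item A row whose set stops covering $z$ at some deletion selects the group element of that step.
\item A row that becomes inactive while covering $z$ selects its private element.
\item The remaining rows are the $m'$ rows of $z$, and they follow $\tau$.
\end{itemize}
A group element is selected exactly once if the set of the group covers $z$, and otherwise it is not selected. So we have defined a matching. Every group element to the left of a selected position comes from a set that covers $z$, and is therefore selected. Since $\tau$ is a POM of the copy, the matching is a $1$-POM.

By Observation~\ref{obs:pom}, all elements it selects are reachable. The set of every group covers some leaf, so varying $z$ and $\tau$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\Delta(m)=\ln m-f(m)/m$. For large $m$, let $k$ be the largest integer with $(4+2\epsilon)k\ln k\le\log_2m$, and take $m'$ from Lemma~\ref{lem:recursion}. With $L=\ln m$ and $L'=\ln m'$ we have
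\[
L\sim(4+2\epsilon)(\ln2)\,k\ln k,\qquad L-L'=\ln R+o(1)\sim G\ln2=o(L).
\]
In particular $3\le m'<m$.

By~\eqref{eq:AKM} we have $f(m')/m'+\Gamma=O(k\ln k)$. So Lemma~\ref{lem:recursion} gives $f(m)/m\ge f(m')/m'+\Gamma-o(1)$. Using~\eqref{eq:Gamma} and $G/k\to\infty$, we get
\[
\Delta(m)-\Delta(m')\le\frac G{4k}+1+o(1)=(1+o(1))\frac G{4k}.
\]
On the other hand,
\[
\frac12(\ln^2L-\ln^2L')\sim(L-L')\frac{\ln L}L\sim\frac G{(4+2\epsilon)k}.
\]
Hence $\Delta(m)-\Delta(m')\le\frac{1+\epsilon}2(\ln^2L-\ln^2L')$ for all large $m$. By induction, $\Delta(m)\le\frac{1+\epsilon}2(\ln\ln m)^2+O(1)$, which proves the theorem.
\end{proof}

\section{Multi-matchings and remarks}

Suppose that applicant $r$ is to receive $\ell_r\ge1$ houses, and let $\ell=\sum_r\ell_r$. In a \emph{greedy multi-matching} the applicants take turns choosing their best free house, and $r$ has $\ell_r$ turns. As observed in~\cite[Section~5]{AKM}, this amounts to repeating row $r$ exactly $\ell_r$ times, and every outcome is then a $1$-POM. By Theorem~\ref{thm:upper}, all greedy multi-matchings together select at most
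\[
\ell\ln\ell-\bigl(\tfrac12-o(1)\bigr)\ell(\ln\ln\ell)^2
\]
elements as $\ell\to\infty$. If the $\ell_r$ are bounded and $m$ is large, this improves the bound $\sum_{i\le m}\lfloor\ell/i\rfloor$ stated there.

Our estimates are asymptotic and give no new information for small $m$. The order of the next term of $f(m)$ remains open.

\end{document}
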